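# When Is Fine-Tuning the Fastest Way to Unlearn Noisy Stochastic Gradient Descent?

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by projected noisy stochastic gradient descent (PNSGD) provably forgets a data point if the same iteration is continued on the updated data. For condition number $\kappa$, this fine-tuning costs about $\kappa$ mini-batch gradients. We ask whether any other algorithm reaches the retrained distribution faster, and show that the answer depends on the number $\ell$ of mini-batches per epoch. For $\ell\ge\sqrt\kappa$ and small noise, fine-tuning is optimal among all randomized gradient algorithms up to a constant factor, including its logarithmic term. For $\ell\le\sqrt\kappa$ and quadratic losses, we give an algorithm that uses $\tilde O(\ell\sqrt\kappa)$ gradients, and we prove that $\Omega(\ell\sqrt\kappa)$ are necessary once $\ell\ge6$. In particular, unlearning a given learner can be polynomially harder than solving its optimization problem from scratch.

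## 1 Introduction

Data protection laws let users ask for their records to be erased, including from trained models. Certified unlearning meets such a request by updating the model until its distribution is close to that of a model retrained without the record [2, 3]. The update is useful only if it is cheap.

Chien et al. [1] analyze this problem for PNSGD, which cycles through a fixed sequence $\mathcal B$ of $\ell$ mini-batches. Training on a dataset $\mathcal D$ converges to a law $\nu_{\mathcal D|\mathcal B}$. They bound the $W_\infty$ distance between the laws of adjacent datasets by a quantity $Z$. It follows that $O(\ell+\kappa\log(Z/\tau))$ further steps suffice to unlearn, where $\tau$ is the noise per step.

The certificate only requires a sample close to $\nu_{\mathcal D'|\mathcal B}$, however it is produced. Since gradient descent can be accelerated in optimization, it is natural to ask:

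> Given a sample from $\nu_{\mathcal D|\mathcal B}$, how many gradients does the best algorithm need to produce a sample from $\nu_{\mathcal D'|\mathcal B}$?

Our answer, under the hypotheses stated in Section 3, is as follows.

| Mini-batches per epoch | Lower bound | Upper bound |
|---|---|---|
| $\ell\ge\sqrt\kappa$ | $\Omega(\kappa\log(Z/\tau))$, Theorem 3.1 | $O(\kappa\log(Z/\tau))$, fine-tuning [1] |
| $6\le\ell\le\sqrt\kappa$ | $\Omega(\ell\sqrt\kappa)$, Theorem 3.2 | $\tilde O(\ell\sqrt\kappa)$ for quadratics, Theorem 3.5 |

The threshold arises because an epoch can rotate the parameters, although each step is a symmetric contraction. With $\ell$ steps, a large rotation loses only a fraction $O(1/\ell)$ of the length. Strong convexity already removes a fraction about $\ell/\kappa$ per epoch. Once $\ell\ge\sqrt\kappa$, rotation is therefore essentially free, and the learner can present different coordinates to a mini-batch on each visit. We show that these visits cannot be merged. For smaller $\ell$, rotation is limited, and our algorithm exploits this.

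### 1.1 Related Works

**Complexity of certified unlearning.** Gradient fine-tuning is analyzed in [1, 3], with per-instance and sequential refinements in [4]. Van Waerebeke et al. [5] give minimax bounds on the time needed to unlearn while reaching a target excess risk. Doikov and Koloskova [6] study second-order methods for a similar goal. Neither problem prescribes the law of a given learner as the target. Radić et al. [7] prove learner-specific impossibility results when the retained data are unavailable. We know of no earlier lower bound for unlearning PNSGD that allows arbitrary gradient queries to the retained data.

**Query lower bounds.** Minimizing a sum of $\ell$ smooth strongly convex functions takes $\tilde\Theta(\ell+\sqrt{\ell\kappa})$ gradients [12, 13]. The work closest to our proofs is that of Chewi et al. [8]. They show that sampling a high-dimensional Gaussian takes $\Omega(\sqrt\kappa\log d)$ products with its precision matrix. See also [9], and [10] for linear systems. We borrow from [8] the use of rotation invariance to reduce to linear-span algorithms. They pass to a block Krylov method, which retains only the depth of the computation. We retain the total number of queries by bounding the degrees of determinants. A direct-sum bound for PCA was proved by other means in [11]. Rotating by successive projections is Pancharatnam's geometric phase [20].

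**Algorithmic ingredients.** Our outer iteration is a stochastic form of the ADI method for Lyapunov equations [16], in the spirit of solver-based samplers [17]. Products of projections are known to have numerical range in a Stolz region [18], and we use a quantitative version. Our inner solver combines gradient tables [12, 14] with random skipping as in [15]. Those methods find the minimizer, whereas we need the limit cycle of the cyclic iteration.

## 2 Preliminaries

A dataset has $n$ points, split by a fixed sequence $\mathcal B$ into $\ell=n/b$ mini-batches of size $b$. Each loss $f(\cdot;\mathbf d)$ on $\mathbb R^d$ is $L$-smooth and $m$-strongly convex, and $f_j$ is the average loss of mini-batch $j$. We use the largest step size allowed in [1], $\eta=1/L$, and write $\kappa=L/m$ and $c=1-1/\kappa$. PNSGD repeats

$$x\leftarrow\Pi_{\mathcal C_R}\big(x-\eta\nabla f_j(x)+\tau W\big),\qquad j=0,\dots,\ell-1,$$

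with fresh $W\sim\mathcal N(0,I)$, where $\mathcal C_R$ is the centered ball of radius $R$. In the notation of [1], $\tau^2=2\eta\sigma^2$. Let $\nu_{\mathcal D}=\nu_{\mathcal D|\mathcal B}$ be the stationary law at the end of an epoch.

An *instance* is a pair $\mathcal D,\mathcal D'$ differing by the replacement of one point. The gradients of the two swapped losses differ by at most $2M$ on $\mathcal C_R$.

**Definition 2.1 (Unlearning and its cost).** An unlearning algorithm receives $x\sim\nu_{\mathcal D}$, all parameters, and a full description of the two swapped losses. It may adaptively query the gradient of any mini-batch of $\mathcal D'$ at any point, with unlimited computation and randomness. It achieves *$(\epsilon,\delta)$-unlearning* if its output law $\mu$ satisfies

$$\mu(E)\le e^\epsilon\nu_{\mathcal D'}(E)+\delta,\qquad \nu_{\mathcal D'}(E)\le e^\epsilon\mu(E)+\delta$$

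for all events $E$. Its *cost* is its expected number of queries on the worst instance.

**Lemma 2.2 (Fine-tuning; [1], Corollary 3.7 and Remark 3.6).** *Let $Z=\min\{2\eta M/(b(1-c^\ell)),\,2R\}$. After $K$ epochs of PNSGD on $\mathcal D'$ started from $\nu_{\mathcal D}$, the Rényi divergence of order $\alpha>1$ from $\nu_{\mathcal D'}$ is at most $\alpha Z^2c^{2K\ell}/\tau^2$.*

By Pinsker's inequality, fine-tuning achieves $(0,\delta)$-unlearning at cost at most $\ell+\kappa\log_+(Z/(\tau\delta))$.

### 2.1 Quadratic Losses

For quadratic losses, an unprojected step is $x\mapsto A_jx+h_j+\tau W$, where $h_j=-\eta\nabla f_j(0)$. The admissible *step matrices* $A_j=I-\eta\nabla^2f_j$ are exactly those with $0\preceq A_j\preceq cI$. An epoch is

$$x\mapsto Ax+h+\zeta,\qquad A=A_{\ell-1}\cdots A_0,\qquad \zeta\sim\mathcal N(0,Q),$$

where

$$Q=\tau^2\sum_{j=0}^{\ell-1}(A_{\ell-1}\cdots A_{j+1})(A_{\ell-1}\cdots A_{j+1})^\top\succeq\tau^2I. \tag{1}$$

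Its stationary law is $\bar\nu_{\mathcal D}=\mathcal N(\bar x,\Sigma)$, with $\bar x=A\bar x+h$ and $\Sigma=A\Sigma A^\top+Q\preceq\kappa\tau^2I$.

For $\delta\le1/2$, call a quadratic instance *$\delta$-interior* if both datasets satisfy

$$R\ge\frac2m\max_j\|\nabla f_j(0)\|+C_0\tau\sqrt{\kappa\big(d+\log(\kappa\ell/\delta)\big)},$$

where $C_0$ is a large universal constant. The projection then has little effect (Appendix A).

**Lemma 2.3.** *For either dataset of a $\delta$-interior instance, $\mathrm{TV}(\nu_{\mathcal D},\bar\nu_{\mathcal D})\le\delta/10$.*

## 3 The Gradient Complexity of Unlearning PNSGD

### 3.1 Lower Bounds

Below, $C$ is a sufficiently large universal constant. Both theorems hold even if the algorithm is only required to work on $\frac1{10}$-interior quadratic instances.

**Theorem 3.1 (Many mini-batches).** *Let $\kappa\ge C$, $\ell\ge\sqrt\kappa$ and $M\le LR/2$, and suppose*

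$$\Lambda:=\log(Z/\tau)\ge C\big(\log(n\kappa)+\ell/\kappa\big).$$

*There is a dimension $d$ in which every $(1,\frac1{10})$-unlearning algorithm has cost at least $\kappa\Lambda/C$.*

Under these hypotheses fine-tuning costs $O(\kappa\Lambda)$ for all smooth strongly convex losses. The complexity of that whole class is therefore $\Theta(\kappa\log(Z/\tau))$.

**Theorem 3.2 (Few mini-batches).** *Let $\kappa\ge C$, $6\le\ell\le\sqrt\kappa$, $M=LR/2$ and $R/\tau\ge(n\kappa)^C$. There is a dimension $d\le(n\kappa)^C$ in which every $(1,\frac1{10})$-unlearning algorithm has cost at least $\ell\sqrt\kappa/C$.*

The proofs use two lemmas, proved in Appendices B and C. The first builds rotations out of gradient steps.

**Lemma 3.3 (Rotation).** *Let $p\ge5$. Let $U\in O(r)$ have all eigenvalue arguments in $[-\omega,\omega]$ and no eigenvalue $-1$. There are symmetric matrices $0\preceq D_1,\dots,D_p\preceq I$ on $\mathbb R^r\oplus\mathbb R^r$, each commuting with $U\oplus U$, such that*

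$$D_p\cdots D_1=e^{-5\omega/p}\,U\oplus0.$$

The second turns an unlearning algorithm into a matrix polynomial. A *template* consists of a set $J\subseteq\{1,\dots,\ell-1\}$, a finite set $\mathcal S\subset[0,1]$, and, for each $j\in J$, a quadratic instance on $\mathbb R^k$ depending on a parameter $s\in\mathcal S$. We require that:

- no loss has a linear term, and the replaced point lies in mini-batch $0$;
- within each mini-batch of $\mathcal D'$, all losses are equal;
- in the $j$-th instance, $A_j$ is affine in $s$, and no other mini-batch depends on $s$.

Fix $r\le k$ and rescale so that $\tau=1$. For the $j$-th instance, let $\Sigma_j(s)$ be the covariance of $\bar\nu_{\mathcal D}$. Let $\Gamma_j(s)$ be the leading $r\times r$ block of the covariance of $\bar\nu_{\mathcal D'}$.

To *lift* a template, choose $N_0$ and put $N=N_0|\mathcal S|$. Let $S_j$, for $j\in J$, be independent, uniformly rotated symmetric $N\times N$ matrices in which each $s\in\mathcal S$ has multiplicity $N_0$. Tensor the $j$-th instance with $\mathbb R^N$, substitute $S_j$ for $s$, and take the direct sum over $j$. This gives a random instance of dimension $|J|kN$.

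**Lemma 3.4 (From queries to degrees).** *Let $q\ge1$ be an integer, $\xi\in(0,\frac12)$, and $N_0=\lceil C_0\xi^{-2}(k+q+|\mathcal S|)\rceil$. Suppose the lifted instances are $\frac1{10}$-interior and admit a $(1,\frac1{10})$-unlearning algorithm of cost at most $|J|q/4$. Then there are $j\in J$ and a real matrix polynomial $F$ with $r$ rows, all of whose minors have degree at most $q$, such that*

$$\widehat\Gamma(s):=F(s)\big(\Sigma_j(s)\oplus I\big)F(s)^\top\quad\text{satisfies}\quad\|\widehat\Gamma(s)-\Gamma_j(s)\|\le\xi\kappa\ \text{ for all }s\in\mathcal S.$$

*Sketch of proof of the theorems.* For Theorem 3.1, each epoch cyclically shifts $r\approx\kappa/\ell$ coordinates past mini-batch $j$. The target $\Gamma_j$ then has a pole with a residue of rank $r$. The input covariance $\Sigma_j$ has its pole at a slightly different place. After clearing denominators, $\det(\widehat\Gamma-\Gamma_j)$ is larger at the target pole than on $\mathcal S$ by a factor $e^{r\Lambda/2}$. This forces $q\gtrsim r\Lambda$.

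For Theorem 3.2, we rotate $r\asymp\ell$ coordinates slowly and let the replacement couple them to one damped coordinate. A suitable determinant then grows by $e^r$ within distance $O(\ell^2/\kappa)$ of an interval on which it is small. This forces $q\gtrsim\sqrt\kappa$. In both cases $|J|\asymp\ell$. Full proofs are in Appendices D and E.

### 3.2 Accelerated Unlearning

In this subsection $A_j,A,h,Q$ refer to $\mathcal D'$, and $B_j=I-A_j$. After $\ell$ queries at the origin, a product with $B_j$ costs one query. Computing $h$, applying $A$, and drawing $\zeta\sim\mathcal N(0,Q)$ each cost at most $\ell$ queries.

> **Algorithm 1: $\mathrm{Solve}(a,v,\xi)$, which approximates $(I-aA)^{-1}v$**
>
> 1. Set $p=\sqrt{1-a^2}$, $x=0$ and $w_0=\dots=w_{\ell-1}=0$.
> 2. Repeat $\lceil2p^{-2}\log(1/(p\xi))\rceil$ times: set $x\leftarrow ax+v$, and then for $j=0,\dots,\ell-1$:
>    - with probability $p$, query $g=B_jx$, and set $x\leftarrow x-g$ and $w_j\leftarrow(1-p)w_j+pg$;
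>    - otherwise set $x\leftarrow x-w_j$.
> 3. Return $ax+v$.

> **Algorithm 2: Accelerated unlearning from $x\sim\nu_{\mathcal D}$**
>
> 1. Set $i_*=\lfloor\log_2(\kappa/\ell^2)\rfloor$, $K=\lceil64\ell\log(10R/(\tau\delta))\rceil$, $t_*=K(i_*+1)$ and $\xi=\tau\delta/(18t_*R)$.
> 2. Repeat $K$ times: for $i=0,\dots,i_*$, put $a=1-2^{-i}$, draw $\zeta$, and set
> $$x\leftarrow\mathrm{Solve}\big(a,\ (A-aI)x+(1+a)h+\sqrt{1-a^2}\,\zeta,\ \xi\big).$$
> 3. Draw $\zeta$ and return $\Pi_{\mathcal C_R}(Ax+h+\zeta)$.

**Theorem 3.5.** *Let $1\le\ell\le\sqrt\kappa$. On $\delta$-interior quadratic instances, Algorithm 2 achieves $(0,\delta)$-unlearning at cost $O\big(\ell\sqrt\kappa\,\log^2(R/(\tau\delta))\big)$.*

The proof rests on the next two lemmas (Appendix F).

**Lemma 3.6 (Long steps).** *For $a\in[0,1)$, the update*

$$x\mapsto(I-aA)^{-1}\big((A-aI)x+(1+a)h+\sqrt{1-a^2}\,\zeta\big) \tag{2}$$

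*preserves $\bar\nu_{\mathcal D'}$. Its linear part $\Theta_a(A)$, where $\Theta_a(z)=(z-a)/(1-az)$, has norm at most $1$. If $\ell\le\sqrt\kappa$, then*

$$\Big\|\prod_{i=0}^{i_*}\Theta_{1-2^{-i}}(A)^K\Big\|\le(1+\sqrt2)\,e^{-K/(64\ell)}.$$

**Lemma 3.7 (Solver).** *Let $a\in[0,1)$, $\xi\le1/2$ and $z=(I-aA)^{-1}v$, where $0\preceq A_j\preceq I$. Algorithm 1 returns $\hat z$ with $\mathbb E\|\hat z-z\|^2\le\xi^2\|z\|^2$. It uses $O(\ell p^{-1}\log(1/(p\xi)))$ queries in expectation.*

*Sketch of proof of Theorem 3.5.* By Lemma 3.6, $\tilde O(\ell)$ long steps suffice. Each has $p\ge\ell/\sqrt\kappa$, so it costs $\tilde O(\sqrt\kappa)$ queries by Lemma 3.7. The final epoch converts the remaining Euclidean error into total variation. Details are in Appendix G.

**Choice of mini-batch size.** For $6\le\ell\le\kappa$, the optimal cost on interior quadratic instances is $\tilde\Theta(\min\{\kappa/\ell,\sqrt\kappa\})$ epochs in the regime of our theorems. The first term is the gain from small mini-batches found in [1], and the second is the gain from acceleration. One can have the better of the two, but they do not multiply.

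**Comparison with optimization.** At $\ell=\sqrt\kappa$, the empirical risk can be minimized from scratch with $\tilde O(\kappa^{3/4})$ gradients [12], while unlearning needs $\Omega(\kappa)$. The difficulty lies in the covariance. Indeed, Lemma 3.7 applied to the matrices $A_j/c$ with $a=c^\ell$ computes the mean of $\bar\nu_{\mathcal D'}$ with $\tilde O(\ell+\sqrt{\ell\kappa})$ queries.

## 4 Limitations and Conclusion

**Limitations.** We treat a well-trained model, a fixed mini-batch sequence and $\eta=1/L$, with no state stored besides the model. The lower bounds need small noise and high dimension. Their constants are large, and the swapped Hessians differ by a matrix of high rank. Algorithm 2 saves gradient evaluations, but it still performs $\tilde O(\kappa)$ vector additions and stores $\ell$ vectors. We have not tested it experimentally. Whether non-quadratic losses allow acceleration when $\ell\ll\sqrt\kappa$ remains open.

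**Conclusion.** With at least $\sqrt\kappa$ mini-batches and small noise, the fine-tuning bound of [1] is optimal among all gradient algorithms. With fewer mini-batches, quadratic losses can be unlearned faster, and $\ell\sqrt\kappa$ is the correct cost up to logarithms.

## A Standard facts and proof of Lemma 2.3

**(F1) Chebyshev growth.** The $D+1$ *Chebyshev points* of $[0,t]$ are $\frac t2(1+\cos(i\pi/D))$, for $0\le i\le D$. If a polynomial $\phi$ of degree at most $D$ has $|\phi|\le1$ at these points, then for $x>t$,

$$|\phi(x)|\le T_D(2x/t-1)\le\min\big\{4x/t,\ e^{2\sqrt{x/t-1}}\big\}^D.$$

Here $T_D$ is the Chebyshev polynomial. The first inequality holds because the Lagrange basis polynomials alternate in sign at $x$.

**(F2) Sample covariance** [21, Theorem 4.6.1]. Take $N_0$ independent samples from $\mathcal N(0,\Sigma)$ in $\mathbb R^k$, with $N_0$ at least a large constant times $\xi^{-2}(k+\log(1/\delta))$. With probability $1-\delta$, their second-moment matrix lies between $e^{-\xi/4}\Sigma$ and $e^{\xi/4}\Sigma$.

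**(F3) Numerical range** [19]. Let $\mathcal W(A)=\{x^*Ax:x\in\mathbb C^d,\|x\|=1\}$. If a rational function $\phi$ has no pole in $\mathcal W(A)$, then $\|\phi(A)\|\le(1+\sqrt2)\max_{\mathcal W(A)}|\phi|$.

**(F4) Gaussian shifts.** If $Q\succeq\tau^2I$, then $\mathrm{TV}(\mathcal N(x,Q),\mathcal N(y,Q))\le\|x-y\|/(2\tau)$.

*Proof of Lemma 2.3.* Put $t=R/(4\tau\sqrt\kappa)$ and start the unprojected chain from $\bar\nu_{\mathcal D}$. Each iterate is Gaussian, with covariance at most $\kappa\tau^2I$ and mean of norm at most $\kappa\max_j\|h_j\|\le R/2$. Since $\tau\sqrt{\kappa d}\le R/4$, each iterate lies outside $\mathcal C_R$ with probability at most $e^{-t^2/2}$.

Run PNSGD with the same noise from the projection of the same point. The chains agree for $k$ steps except with probability $(k+1)e^{-t^2/2}$. If $\ell$ divides $k$, contraction and (F4) put the PNSGD iterate within total variation $Rc^k/\tau$ of $\nu_{\mathcal D}$.

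Take the least such $k$ with $k\ge\kappa\log(80t\sqrt\kappa/\delta)$. The second error is at most $\delta/20$. So is the first when $C_0$ is large, because $t\ge\frac{C_0}4\sqrt{\log(\kappa\ell/\delta)}$. ∎

## B Proof of Lemma 3.3

Decompose $\mathbb R^r$ into lines fixed by $U$ and planes on which $U$ rotates. On a fixed line and its copy, take every $D_i=e^{-5\omega/p^2}\oplus0$.

Identify a rotation plane with $\mathbb C$, so that $U$ acts as $e^{\mathrm i\alpha}$ with $0<\alpha<\pi$ and $\alpha\le\omega$. The plane and its copy form $\mathbb C^2$. Put $\varphi=\pi/(p-1)\le\pi/4$. Choose $t\in(0,1)$ so that $w=1-t+te^{2\mathrm i\varphi}$ has argument $\alpha/(p-1)$. Since $w$ lies on a chord of the unit circle,

$$|w|=\frac{\cos\varphi}{\cos(\varphi-\alpha/(p-1))},\qquad\text{so}\qquad|w|^{p-1}\ge e^{-\alpha\tan\varphi}\ge e^{-4\alpha/(p-1)}\ge e^{-5\omega/p}.$$

Let $\psi_i=(\sqrt{1-t},\ \sqrt t\,e^{-2\mathrm i(i-1)\varphi})$ for $1\le i\le p$. We use an orthonormal basis of $\mathbb C^2$ in which $\psi_1=\psi_p$ spans the original plane. As $\psi_{i+1}^*\psi_i=w$, the projections $D_i=\psi_i\psi_i^*$ have product $w^{p-1}\psi_1\psi_1^*$. Multiply one factor by $e^{-5\omega/p}/|w|^{p-1}\le1$.

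All factors are complex-linear and Hermitian. As real matrices they are therefore symmetric and commute with $U\oplus U$. ∎

## C Proof of Lemma 3.4

**Step 1: isolate one hidden matrix.** Average over the lifted instances. Some mini-batch $j\in J$ receives at most $q/4$ queries in expectation, and hence at most $q$ with probability at least $3/4$. Write $S=S_j$, and let $E_s$ be its eigenprojections.

View block $j$ of the input as $X\in\mathbb R^{N\times k}$. Let $Y\in\mathbb R^{N\times r}$ consist of the first $r$ columns of block $j$ of the output. Consider the test

$$e^{-\xi/4}\Gamma_j(s)\preceq N_0^{-1}Y^\top E_sY\preceq e^{\xi/4}\Gamma_j(s)\qquad\text{for all }s\in\mathcal S. \tag{3}$$

In an eigenbasis of $S$, the unprojected chain on block $j$ splits into independent copies of the template. By (F2) and Lemma 2.3, a sample from $\nu_{\mathcal D'}$ fails (3) with probability at most $0.02$. The output therefore fails it with probability at most $0.02e+0.1<0.16$.

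Replace the input law by $\bar\nu_{\mathcal D}$, which changes probabilities by at most $0.01$. The other blocks are now independent of $(S,X)$. A query to mini-batch $j$ can be answered with one product by $S$, and other queries need none.

Truncate or pad the run, and fix the other blocks and the algorithm's coins. This gives a deterministic algorithm that reads $X$, makes $q$ products by $S$, and passes (3) with probability at least $1/2$. Call its query vectors $v_1,\dots,v_q$ and the columns of its output $v_{q+1},\dots,v_{q+r}$.

**Step 2: reduce to linear spans.** The law of $(S,X)$ is invariant under $(S,X)\mapsto(OSO^\top,OX)$ for orthogonal $O$. Let $\mathcal V$ be the span of the columns of $X$ and of the vectors and answers so far. Given the transcript, the law of $S$ is invariant under conjugation by orthogonal maps that fix $\mathcal V$ pointwise.

This follows by induction. Conditioning a law invariant under a compact group on the value of an equivariant map leaves it invariant under the stabilizer of that value. Apply this first to $X$, and then to each answer $Sv_t$, using the subgroup that also fixes $v_t$.

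Let $g_1,\dots,g_{q+r}$ be independent standard Gaussian vectors. We construct orthogonal matrices $O_t$, depending on $(S,X,g_1,\dots,g_t)$ and satisfying $O_tX=X$, with two properties. First, $(O_t^\top SO_t,X)$ has the law of $(S,X)$. Second, in the run on this pair, the vectors $\tilde v_i=O_tv_i$ satisfy

$$\tilde v_i\in\operatorname{span}\big(X,\ g_1,\dots,g_i,\ \{S\tilde v_{i'}:i'<i,\ i'\le q\}\big)\qquad(i\le t). \tag{4}$$

Start with $O_0=I$. Given $O_{t-1}$, consider the run on $S'=O_{t-1}^\top SO_{t-1}$ just before it produces $v_t$. The transcript determines a unit vector $u\perp\mathcal V$ with $v_t\in\mathcal V+\mathbb Ru$. Let $w$ be the normalized projection of $O_{t-1}^\top g_t$ onto $\mathcal V^\perp$. Given the transcript, $w$ is uniform on the unit sphere of $\mathcal V^\perp$ and independent of $S'$.

Let $V$ be the reflection exchanging $u$ and $w$, and set $O_t=O_{t-1}V$. Since $V$ fixes $\mathcal V$, the matrix $VS'V$ produces the same transcript and has the same conditional law as $S'$. Moreover $O_tu=O_{t-1}w\in O_{t-1}\mathcal V+\mathbb Rg_t$, which gives (4).

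**Step 3: count degrees.** Put $\Xi=[X,g_1,\dots,g_{q+r}]$ and $\tilde Y=[\tilde v_{q+1},\dots,\tilde v_{q+r}]$. The test (3) is rotation invariant, so $(S,\tilde Y)$ passes it with probability at least $1/2$. By (F2), with probability at least $0.99$, every $N_0^{-1}\Xi^\top E_s\Xi$ lies within factors $e^{\pm\xi/4}$ of $\Sigma_j(s)\oplus I$. Fix an outcome in which both events occur.

By (4), $\tilde Y$ is obtained from $\Xi$ by linear combinations and $q$ multiplications of a single vector by $S$. Hence $E_s\tilde Y=E_s\Xi F(s)^\top$, where $F$ is a product of constant matrices and $q$ factors $\operatorname{diag}(1,\dots,1,s)$. By Cauchy–Binet, every minor of $F$ has degree at most $q$.

Finally, $\tilde Y^\top E_s\tilde Y=F(s)\,\Xi^\top E_s\Xi\,F(s)^\top$. Thus $\widehat\Gamma(s)$ lies within factors $e^{\pm\xi/2}$ of $\Gamma_j(s)$. Since $\Gamma_j(s)\preceq\kappa I$, the claim follows. ∎

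## D Proof of Theorem 3.1

**The template.** Rescale so that $\tau=1$. Let $r$ be the largest odd integer at most $\max\{1,\kappa/\ell\}$, and let $U$ be the cyclic shift of $\mathbb R^r$. Put

$$k=2r,\qquad p=\lfloor\ell/2\rfloor,\qquad J=\{1,\dots,\ell-p-1\},\qquad\theta=\frac{\eta M}{bR}\le\frac1{2b}.$$

Let $\mathbf e$ be the first coordinate vector. For $j\in J$, the step matrices of $\mathcal D'$ are:

- $c(I-(1-s)\mathbf e\mathbf e^\top)$ in mini-batch $j$;
- $cD_1,\dots,cD_p$ in the last $p$ mini-batches, from Lemma 3.3 with $\omega=\pi$;
- $cI$ in all other mini-batches.

The deleted point has step matrix $c(I-b\theta\mathbf e\mathbf e^\top)$, so $A_0=c(I-\theta\mathbf e\mathbf e^\top)$ on $\mathcal D$. The swapped gradients differ by at most $Lb\theta R=M$ on $\mathcal C_R$, also after lifting.

Let $q=\lceil\kappa\Lambda/(440\ell)\rceil$, and let $\mathcal S$ consist of the $2q+6r+1$ Chebyshev points of $[0,1]$. Take $\xi=(n\kappa\Lambda)^{C_1}/R$. The lifted dimension is at most $(n\kappa\Lambda)^{O(1)}\xi^{-2}$, so the instances are $\frac1{10}$-interior for a large constant $C_1$. Since $Z\le2\kappa\eta M/b$, the hypothesis on $\Lambda$ gives

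$$\frac\theta{\xi\kappa}\ge\frac{e^\Lambda}{2\kappa^2(n\kappa\Lambda)^{C_1}}\ge e^{\Lambda/2}. \tag{5}$$

In particular, $\xi<1/2$.

**The covariances.** The epoch matrix is

$$A=\rho\,U\operatorname{diag}(ts,1,\dots,1)\oplus0,\qquad\rho=c^\ell e^{-5\pi/p},$$

with $t=1-\theta$ on $\mathcal D$ and $t=1$ on $\mathcal D'$. Each of the first $r$ coordinates passes position one exactly once in $r$ epochs. Thus $A^i$ is affine in $s$ for $i\le r$, and $A^r=\rho^rts\,I\oplus0$. The stationary covariance is

$$Q+\frac1{\varphi_t(s)}\sum_{i=1}^rA^iQ(A^i)^\top,\qquad\varphi_t(s)=1-(\rho^rts)^2. \tag{6}$$

By (1), $Q$ is the same for both datasets, has degree at most two in $s$, and satisfies $Q\succeq I$ for every real $s$. Multiplying (6) by $\varphi_t$ therefore gives a matrix polynomial of degree at most four.

**The determinant.** Suppose some algorithm has cost at most $|J|q/4$. Take $j$ and $F$ from Lemma 3.4, and define the matrix polynomial

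$$E=\varphi_{1-\theta}\,\varphi_1\,(\widehat\Gamma-\Gamma_j).$$

By Cauchy–Binet, minors of order $i$ of its first term have degree at most $2q+6i$. Those of its second term have degree at most $6i$. Expanding into complementary minors gives $\deg\det E\le2q+6r$. On $\mathcal S$ we have $|\det E|\le(\xi\kappa)^r$.

Now take $s_*=\rho^{-r}$, where $\varphi_1(s_*)=0$ and $\varphi_{1-\theta}(s_*)\ge\theta$. The first term of $E$ vanishes there. The summand $i=r$ in (6) gives $E(s_*)\preceq-\theta I$. By (F1) and (5),

$$e^{r\Lambda/2}\le(4\rho^{-r})^{2q+6r}.$$

The hypothesis $\ell\ge\sqrt\kappa$ means $1/\ell\le\ell/\kappa$. Also $r\ell/\kappa\ge1/3$. Hence

$$\log(4\rho^{-r})\le\log4+r\Big(\frac{2\ell}\kappa+\frac{15\pi}\ell\Big)\le\frac{55r\ell}\kappa,$$

and so $2q+6r\ge\kappa\Lambda/(110\ell)$. But by our choice of parameters,

$$2q+6r\le\frac{\kappa\Lambda}{220\ell}+8\max\{1,\kappa/\ell\}\le\Big(\frac1{220}+\frac8C\Big)\frac{\kappa\Lambda}\ell.$$

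This is a contradiction for large $C$. The cost therefore exceeds $|J|q/4=\Omega(\kappa\Lambda)$. ∎

## E Proof of Theorem 3.2

We choose large constants $C_1,C_2$, then a small constant $\iota$, then a large constant $C_3$, and finally $C$. Again $\tau=1$.

**The template.** Put $P=\lfloor\kappa/\ell\rfloor\ge\ell$, and let $r$ be the largest odd integer at most $\max\{3,\iota\ell\}$. Set $\omega=\pi r/P$ and $\gamma=C_1\omega$. For small $\iota$ and large $\kappa$, we have $C_2\gamma\le1/2$.

Let $U\in O(r)$ have eigenvalues $e^{2\pi\mathrm ia/P}$ for the integers $|a|\le(r-1)/2$. Let $u\in\mathbb R^r$ have a component of modulus one along each unit eigenvector. Orthogonality of characters gives

$$\sum_{i=1}^PU^iuu^\top U^{-i}=PI. \tag{7}$$

Work on $\mathbb R^r\oplus\mathbb R^r\oplus\mathbb R$, with $u$ in the first summand and last coordinate vector $\mathbf e$. Put $\Omega=u\mathbf e^\top+\mathbf eu^\top$, $\theta=(n\kappa)^{-7}$ and $J=\{1,\dots,\ell-1\}$. For $j\in J$, the step matrices of $\mathcal D'$ are:

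- $c^2(I+\theta\Omega)$ in mini-batch $0$;
- $cD_j\oplus(s/c^\ell)$ in mini-batch $j$;
- $cD_i\oplus c$ in every other mini-batch $i$.

Here the $D_i$ come from Lemma 3.3 with $p=\ell-1$. The deleted point has step matrix $c^2(I-(b-1)\theta\Omega)$, so $A_0=c^2I$ on $\mathcal D$. All these matrices are admissible for $0\le s\le1-\gamma$, because $b\theta\sqrt r\le1/\kappa$ and $1-\gamma\le1-(\ell+1)/\kappa\le c^{\ell+1}$.

Let $q=\lfloor\sqrt\kappa/C_3\rfloor$ and $\xi=\theta^3$. Let $\mathcal S$ consist of $s_*=1-\gamma$ and the $2q+3$ Chebyshev points of $[0,1-C_2\gamma]$. The lifted dimension is $(n\kappa)^{O(1)}$, so the instances are $\frac1{10}$-interior. The swapped gradients differ by at most $LR=2M$.

**The input covariance.** Put $\rho=c^{\ell+1}e^{-5\omega/(\ell-1)}$ and $T=\rho U$. Then

$$\rho^P\ge e^{-22},\qquad1-\rho^2\le6\omega,\qquad\|I-T\|\le4\omega. \tag{8}$$

On $\mathcal D$ the epoch matrix is $T\oplus0\oplus s$. Hence $\Sigma_j(s)$ is the direct sum of a constant matrix and a scalar $v(s)=\chi(s)/(1-s^2)$. By (1), $\chi$ has degree at most two and $1\le\chi\le\ell$ on $[0,1-\gamma]$.

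The leading $r\times r$ block $Q_0$ of $Q$ commutes with $U$. Every summand in (1) lies between $AA^\top$ and $I$, so $\rho^2\ell I\preceq Q_0\preceq\ell I$. The leading block of $\Sigma_j$ is $\Sigma_0=Q_0/(1-\rho^2)$. With $V=\ell/(1-\rho^2)$, we obtain

$$\|\Sigma_0/V-I\|\le6\omega,\qquad v(s)/V\le6\omega/(1-s). \tag{9}$$

**The target covariance.** On $\mathcal D'$, one epoch acts on the first block $x$ and the last coordinate $y$ by

$$x\mapsto T(x+\theta uy)+\text{noise},\qquad y\mapsto s(y+\theta u^\top x)+\text{noise}.$$

The two noises are independent, and their laws do not depend on $\theta$. Expand the stationarity equations in $\theta$. The first-order coefficient $w$ of $\mathbb E[xy]$ solves $w=sT(w+\Sigma_0u+vu)$. Thus

$$w=\Psi u,\qquad\Psi=sT(I-sT)^{-1}(\Sigma_0+vI).$$

The matrix $\Gamma_j$ has no first-order term. Its second-order coefficient $H$ solves $H=T(H+wu^\top+uw^\top+vuu^\top)T^\top$. Since $\Psi$ commutes with $T$,

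$$H=\Psi G+G\Psi^\top+vG,\qquad G=\sum_{i\ge1}T^iuu^\top(T^i)^\top.$$

For complex $|\theta|\le1/(\kappa\sqrt r)$, the epoch matrix has norm at most $c$. The series $\sum_iA^iQ(A^i)^\top$ is then analytic in $\theta$ and bounded by $\ell\kappa$. Cauchy's estimate gives, for our value of $\theta$,

$$\|\Gamma_j-\Sigma_0-\theta^2H\|=O(\kappa^6\theta^3). \tag{10}$$

Let $c_*=e^{-44}$. Grouping the series for $G$ into periods and using (7) and (8) gives $G\succeq c_*\|G\|I$ and $\|G\|\ge c_*$.

For $s\le1-\gamma$, we have $\omega/(1-s)\le1/C_1$. Write $I-sT=(1-s)\big(I+\frac s{1-s}(I-T)\big)$. Then (8) and (9) give $(1-s)\Psi/V=sI+O(1/C_1)$ in operator norm. Consequently

$$\frac{(1-s)H}{2V\|G\|}=\frac{sG}{\|G\|}+O(1/C_1). \tag{11}$$

**The determinant.** Suppose some algorithm has cost at most $|J|q/4$. Take $j$ and $F$ from Lemma 3.4, and put

$$\mathcal K(s)=\frac{\widehat\Gamma(s)-\Sigma_0}{2V\|G\|\theta^2},\qquad\phi(s)=(1-s^2)\det\mathcal K(s).$$

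We have $\widehat\Gamma-\Sigma_0=[F,I]\,\big(\Sigma_j\oplus I\oplus(-\Sigma_0)\big)\,[F,I]^\top$. The minors of $[F,I]$ have degree at most $q$, and those of the middle matrix are affine in $v(s)$. By Cauchy–Binet, $\phi$ is a polynomial of degree at most $2q+2$.

For large $C_1$ and $\kappa$, Lemma 3.4, (10) and (11) imply

$$\big\|(1-s)\mathcal K(s)-sG/\|G\|\big\|\le c_*/4\qquad(s\in\mathcal S).$$

Thus $\|\mathcal K(s)\|\le2/(1-s)$ on $\mathcal S$, and $\mathcal K(s_*)\succeq\frac{c_*}{4\gamma}I$. It follows that

$$|\phi|\le4\Big(\frac2{C_2\gamma}\Big)^{r-1}\ \text{ at the Chebyshev points},\qquad\phi(s_*)\ge\frac{c_*}4\Big(\frac{c_*}{4\gamma}\Big)^{r-1}.$$

Since $r\ge3$, the ratio of these bounds exceeds $e^r$ when $C_2$ is large. By (F1), $r\le2(2q+2)\sqrt{2C_2\gamma}$. Therefore

$$q+1\ge\frac{\sqrt{rP}}{4\sqrt{2\pi C_1C_2}},\qquad\text{where}\quad rP\ge\frac{\iota\kappa}6.$$

For large $C_3$ this contradicts the choice of $q$. The cost therefore exceeds $|J|q/4=\Omega(\ell\sqrt\kappa)$. ∎

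## F Proofs of Lemmas 3.6 and 3.7

Write $\langle x,y\rangle_B=y^*Bx$ and $\|x\|_B^2=\langle x,x\rangle_B$. For $0\preceq B\preceq I$,

$$\|Bx\|^2\le\|x\|_B^2\le\|x\|^2-\|(I-B)x\|^2. \tag{12}$$

*Proof of Lemma 3.6.* The law $\mathcal N(\bar x,\Sigma)$ is preserved because

$$(I-aA)\bar x-(A-aI)\bar x=(1+a)h$$

and

$$(I-aA)\Sigma(I-aA)^\top-(A-aI)\Sigma(A-aI)^\top=(1-a^2)Q.$$

The bound $\|\Theta_a(A)\|\le1$ follows from

$$\|(I-aA)y\|^2-\|(A-aI)y\|^2=(1-a^2)(\|y\|^2-\|Ay\|^2)\ge0.$$

Next let $z=x_0^*Ax_0$ with $\|x_0\|=1$. Put $x_{j+1}=A_jx_j$ and $e_j=\|x_j\|_{B_j}^2$. Then $1-z=\sum_jx_0^*B_jx_j$ and $x_0=x_j+\sum_{i<j}B_ix_i$. By (12),

$$|1-z|\le\sum_je_j+\sum_{i<j}\sqrt{e_ie_j}\le\ell\sum_je_j\le\ell(1-\|x_\ell\|^2)\le\ell(1-|z|^2).$$

Also $1-|z|^2\ge1-c^{2\ell}\ge\ell/(2\kappa)\ge2^{-i_*}/(4\ell)$. So $t=\max\{|1-z|,2^{-i_*}\}\le2$ satisfies $1-|z|^2\ge t/(4\ell)$.

Choose $0\le i\le i_*$ with $t/2\le2^{-i}\le t$, and put $a=1-2^{-i}$. Then $|1-az|\le2t$, and

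$$1-|\Theta_a(z)|^2=\frac{(1-a^2)(1-|z|^2)}{|1-az|^2}\ge\frac1{32\ell}.$$

All other factors have modulus at most one at $z$. The claim follows from (F3). ∎

*Proof of Lemma 3.7.* Write $w_j=B_jy_j$, where $y_j$ starts at zero and becomes $(1-p)y_j+px$ whenever $B_jx$ is queried. Put $z_0=z$ and $z_{j+1}=A_jz_j$. A sweep started at $x=z_\ell$ and $y_j=z_j$ returns to that state whatever the coins are. Subtract this trajectory, and let $x,y_j$ now denote the errors. They follow the same recursion with $v=0$.

Define

$$\mathcal E=\|x\|^2+p^{-2}\sum_j\|y_j\|_{B_j}^2.$$

Consider step $j$ and drop the index. By (12), the expected change of the first term is at most

$$-p\|x\|_B^2+(1-p)\big(\|y\|_B^2-2\langle x,y\rangle_B\big).$$

The expected change of the second term equals

$$p\|x\|_B^2+2(1-p)\langle x,y\rangle_B-(2-p)\|y\|_B^2.$$

These sum to $-\|y\|_B^2$. The initial multiplication by $a$ lowers $\mathcal E$ by $p^2\|x\|^2$, and each $y_j$ is unchanged until step $j$. One sweep therefore multiplies $\mathbb E\mathcal E$ by at most $1-p^2$.

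Initially, (12) gives $\mathcal E=\|z_\ell\|^2+p^{-2}\sum_j\|z_j\|_{B_j}^2\le p^{-2}\|z\|^2$. After the prescribed number of sweeps, $\mathbb E\mathcal E\le\xi^2\|z\|^2$, which bounds the output error. Each sweep uses $p\ell$ queries in expectation. ∎

## G Proof of Theorem 3.5

Let $x_t$, for $0\le t\le t_*$, be the iterates in line 2 of Algorithm 2. Let $x_t^\circ$ follow the exact updates (2) with the same $\zeta$, starting from $\bar\nu_{\mathcal D'}$. By Lemma 3.6, every $x_t^\circ$ has law $\bar\nu_{\mathcal D'}$.

Write $\|\cdot\|_2$ for the root mean square norm and $\Delta_t=x_t-x_t^\circ$. The instance is interior, so $\|x_t^\circ\|_2\le R$ and $\|\Delta_0\|_2\le2R$. If $a_t$ is the parameter used at step $t$, Lemma 3.7 gives

$$\Delta_{t+1}=\Theta_{a_t}(A)\Delta_t+e_t,\qquad\|e_t\|_2\le\xi(\|\Delta_t\|_2+R).$$

Since $\|\Theta_{a_t}(A)\|\le1$ and $\xi t_*\le1$, we have $\|\Delta_t\|_2+R\le3R(1+\xi)^t\le9R$. Unrolling the recursion and applying Lemma 3.6,

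$$\|\Delta_{t_*}\|_2\le5Re^{-K/(64\ell)}+9t_*\xi R\le\tau\delta.$$

By (F4), the law of $Ax_{t_*}+h+\zeta$ is within total variation $\delta/2$ of $\bar\nu_{\mathcal D'}$. By Lemma 2.3, it is within $\delta$ of $\nu_{\mathcal D'}$. The final projection fixes $\nu_{\mathcal D'}$, so it cannot increase this distance.

For the cost, put $\Lambda'=\log(R/(\tau\delta))$ and note that $\ell\le\sqrt\kappa\le R/\tau$. At level $i$ we have $p\ge2^{-i/2}$, so one update costs $O(\ell2^{i/2}\Lambda')$. Summing over $i\le i_*$ gives $O(\sqrt\kappa\,\Lambda')$. There are $K=O(\ell\Lambda')$ repetitions, for a total of $O(\ell\sqrt\kappa\,\Lambda'^2)$. ∎
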